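# THE FEWEST ZEROS IN A UNIQUE SPARSE NON-NEGATIVE MATRIX FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse non-negative matrix factorization (sNMF) prescribes the ratio of the 1-norm to the 2-norm for the components of both factors. We determine how many entries must vanish if an exact sNMF with $n\ge3$ components, of data of rank $n$, is to be unique. Any three components must together contain two zeros. Conversely, all zero counts obeying this rule occur in unique factorizations of sufficiently large matrices, at all sparseness levels strictly between 0 and 1. The minimum is therefore exactly $n-1$, whereas plain NMF needs quadratically many zeros. If only one factor is constrained, the minimum lies between $2n-2$ and $3n$. The examples are specially constructed, and generic uniqueness is not claimed.

## 1. INTRODUCTION

Non-negative matrix factorization (NMF) writes a data matrix as $X=WH$ with $W,H\ge0$. Known conditions for its uniqueness ask for many zeros. With $n$ components, separability [3] and the sufficiently scattered condition [7] need $n-1$ zeros in every row of $H$, see [5, chapter 4]. Uniqueness forces a zero in every column of $W$ and every row of $H$ [9], and infinitesimal rigidity forces $n^2-n+1$ zeros [8]. Hoyer's sNMF [6] adds constraints of another kind, by fixing a norm ratio. Theis, Stadlthanner and Tanaka [11] proved its uniqueness for non-degenerate sources if $n=2$, and for larger $n$ under restrictions on the mixing matrices. They expected the remaining indeterminacies to have measure zero, and stated that it suffices to constrain one factor.

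In this paper we show how far such results can be extended for exact factorizations of rank $n\ge3$. The main result, theorem 3.1, characterizes the numbers of zeros per component that are compatible with uniqueness, when the data matrix may be large. No factorization with fewer than $n-1$ zeros is even locally unique. On the other hand $n-1$ zeros can give global uniqueness, with a strictly positive $W$. This is surprising, because only $2n$ equations and $n-1$ active inequalities then fix $n^2-n$ unknowns. Theorem 3.2 shows that one constraint is strictly weaker than two, although linearly many zeros can still suffice.

Section 2 describes the sparseness constraints by quadratic cones. Their geometry is that of Poncelet's porism and its extension to simplices by Gibson, Saldanha and Tomei [4]. Section 3 proves the theorems. Our examples are rigid at second order, in the manner of prestressed frameworks [2]. Section 4 gives a small integer example.

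## 2. SPARSENESS CONES

The sparseness of $x\in\mathbb R^d\setminus\{0\}$ is
$$\sigma(x):=\frac{\sqrt d-\|x\|_1/\|x\|_2}{\sqrt d-1},$$
so fixing it amounts to fixing the *ratio* $\|x\|_1/\|x\|_2$. We write $e$ for an all-ones vector, $e_i$ for the unit vectors and $J:=ee^\top$. Inequalities are entrywise, and $\|\cdot\|$ is the Euclidean or Frobenius norm. A *monomial* matrix is a permutation matrix times a positive diagonal matrix.

**Definition 2.1.** *A symmetric $n\times n$ matrix $A$ is called* Lorentzian *if its diagonal is zero, its other entries are positive, and it has one positive and $n-1$ negative eigenvalues. Its* cone *is $C(A):=\{x\mid x^\top Ax=0,\ x^\top Ae>0\}$.*

Note that $e_i\in C(A)$. For $n=3$ the eigenvalue condition is automatic, since the trace is zero and the determinant positive. In suitable coordinates the form is $x_0^2-\|\bar x\|^2$ and the cone is $x_0=\|\bar x\|>0$. So the Schwarz inequality gives
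$$x^\top Ay\ge0\qquad\text{for }x,y\in C(A),\tag{1}$$
with equality only if $y$ is a positive multiple of $x$.

**Lemma 2.2.** *Let $H\ge0$ be an $n\times T$ matrix of rank $n\ge2$ whose rows have the same ratio $\lambda$. Then*
$$L(H):=\lambda^{-2}(He)(He)^\top-HH^\top$$
*is Lorentzian. If $x\ne0$ and $H^\top x\ge0$, then $H^\top x$ has ratio $\lambda$ if and only if $x\in C(L(H))$.*

*Proof.* Write $L=L(H)$. If $H^\top x,H^\top y\ge0$, then
$$x^\top Ly=\lambda^{-2}\|H^\top x\|_1\|H^\top y\|_1-\langle H^\top x,H^\top y\rangle .$$
Hence $x^\top Lx=0$ exactly if $H^\top x$ has ratio $\lambda$. If both vectors have ratio $\lambda$, the right hand side is non-negative by the Schwarz inequality, and zero only if $x$ and $y$ are collinear. This gives the signs of the entries of $L$, and summing over $y=e_j$ gives $x^\top Le>0$. Finally, $L$ is negative definite on $(He)^\perp$ and $e^\top Le>0$. □

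For rows $h_j$ of unit length, the entries of $L(H)$ are the numbers $1-\langle h_j,h_k\rangle$ that appear in [11, lemma 3.2].

### 2.1 Existence

Every Lorentzian matrix arises in this way, even if some columns of $H$ are prescribed up to scale.

**Lemma 2.3** (Existence). *Let $A$ be Lorentzian, let $Z\ge0$ have $n$ rows, and let $\sigma_0\in(0,1)$. For all sufficiently large $T$ there are $\tau,c>0$ and $H_+>0$ such that the $n\times T$ matrix $H=(\tau Z,H_+)$ has rank $n$, rows of sparseness $\sigma_0$, and $L(H)=cA$.*

*Proof.* The required ratio is $\lambda=(1-\sigma_0)\sqrt T+\sigma_0$. Let $T'$ be $T$ minus the number of columns of $Z$. For large $T$ we have $T'\ge n+2$ and $1<\lambda<\sqrt{T'}$.

Put $s:=Ae>0$. As $A$ is negative definite on $s^\perp$, the matrix $\kappa ss^\top-A$ is positive definite for some $\kappa>0$. Write it as $FF^\top$ with $F\in\mathbb R^{n\times T'}$ and $Fe=Fe_1=0$.

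The vectors $g=(1-\theta)e/T'+\theta e_1$ with $0<\theta<1$ are positive and have sum 1, and $\|g\|^2$ runs through $(1/T',1)$. For small $c\ge0$ we can therefore choose $g$, continuously in $c$, with $\|g\|^2=\lambda^{-2}-c\kappa$. Fix $c>0$ so small that $H_0:=sg^\top+\sqrt c\,F>0$. Then
$$H_0e=s,\qquad H_0H_0^\top=\lambda^{-2}ss^\top-cA.\tag{2}$$

The rows of $H_0$ and $e^\top$ are linearly independent, as one sees by projecting onto $\{e,e_1\}^\perp$. Hence the map $Y\mapsto(Ye,YY^\top)$, with values in pairs of a vector and a symmetric matrix, is a submersion at $H_0$. For small $\tau>0$ there is thus an $H_+>0$ near $H_0$ with
$$H_+e=s-\tau Ze,\qquad H_+H_+^\top=H_0H_0^\top-\tau^2ZZ^\top.$$
Now (2) holds for $H$. Its diagonal shows that all rows have ratio $\lambda$, and $L(H)=cA$ follows. □

### 2.2 Dual bases

Call an invertible matrix $V$ *$(A,B)$-admissible* if its rows lie in $C(A)$ and the columns of $V^{-1}$ lie in $C(B)$. The next lemma is the trace argument of [4, proposition 3.1] in our coordinates.

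**Lemma 2.4.** *Every $(A,A)$-admissible matrix is a positive diagonal matrix times an orthogonal matrix.*

*Proof.* Let $v_i$ be the rows of $V$ and $u_i$ the columns of $V^{-1}$. Then $\sum_iv_i^\top Au_i=\operatorname{tr}(VAV^{-1})=0$. By (1), each $u_i$ is a multiple of $v_i$. Since $v_j^\top u_i=0$ for $j\ne i$, the rows are orthogonal. □

For $n=3$, Poncelet's porism for triangles provides a curve of admissible matrices. We need that one additional inequality never isolates a point on it.

**Lemma 2.5.** *Let $A,B$ be Lorentzian $3\times3$ matrices, and let $z\ge0$ with $z_i=0$. Arbitrarily close to $I$ there are non-diagonal $(A,B)$-admissible matrices $V$ with $(Vz)_i\ge0$. The same holds with $(z^\top V^{-1})_i\ge0$ as the last condition.*

*Proof.* The three equations $\delta_j^2\delta_k^2=B_{jk}/A_{jk}$ have a positive solution. With $\Delta=\operatorname{diag}(\delta_j)$ we get $\Delta A\Delta=\Delta^{-1}B\Delta^{-1}=:A'$. If $Q$ is orthogonal and near $I$, and $QA'Q^\top$ has zero diagonal, then $V=\Delta^{-1}Q\Delta$ is admissible. Either additional condition takes the form $q_i^\top z'\ge0$, where $q_i$ is row $i$ of $Q$ and $z'=\Delta^{\pm1}z$.

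The map $Q\mapsto\operatorname{diag}(QA'Q^\top)$ sends $SO(3)$ into the plane of vectors with sum zero. The kernel of its derivative at $I$ is the line of skew matrices with
$$\Omega_{12}A'_{12}=\Omega_{23}A'_{23}=\Omega_{31}A'_{31}.$$
So the map is a submersion there, and its zero set contains a curve $Q(t)$ through $I$ with tangent $\Omega\ne0$. Row $\omega_i$ of $\Omega$ is non-zero and orthogonal to $e_i$ and $A'e_i$.

If $\omega_i^\top z'\ne0$, the condition holds for small $t$ of one sign. If $\omega_i^\top z'=0$, then $z'$ is a non-negative multiple of $A'e_i$, and the condition holds for all small $t$ by (1). □

## 3. MATRIX FACTORIZATION

### 3.1 Sparse non-negative matrix factorization

Let $X$ be an $m\times T$ matrix of rank $n$. A *two-sided sNMF* of $X$ is a factorization
$$X=WH,\qquad W,H\ge0,\qquad\sigma(W_{*i})=\sigma_W,\quad\sigma(H_{i*})=\sigma_H\quad(i=1,\dots,n),$$
where $W$ is $m\times n$ and $H$ is $n\times T$. In a *one-sided sNMF* the condition involving $\sigma_W$ is omitted. *Component $i$* consists of column $i$ of $W$ and row $i$ of $H$.

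Since $X$ has rank $n$, every other solution has the form $(WV^{-1},VH)$. By lemma 2.2, an invertible $V$ gives a two-sided solution exactly if
$$VH\ge0,\qquad WV^{-1}\ge0,\qquad V\text{ is }(L(H),L(W^\top))\text{-admissible}.\tag{3}$$
In the one-sided model the last condition only requires the rows of $V$ to lie in $C(L(H))$. A factorization is *unique* if every such $V$ is monomial, and *locally unique* if every such $V$ near $I$ is diagonal.

**Theorem 3.1** (Zeros of two-sided sNMF). *Let $n\ge3$ and $\sigma_W,\sigma_H\in(0,1)$. Let $a_i,b_i\ge0$ be integers and $k_i:=a_i+b_i$. Consider two-sided sNMFs of rank $n$ with exactly $a_i$ zeros in column $i$ of $W$ and $b_i$ zeros in row $i$ of $H$, for every $i$. The following are equivalent:*

*(i) $k_i+k_j+k_l\ge2$ for all distinct $i,j,l$.*

*(ii) For some $m,T$, one such factorization is locally unique.*

*(iii) For all sufficiently large $m,T$, one such factorization is unique.*

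*In particular, the least number of zeros in a unique two-sided sNMF of rank $n$ is $n-1$, and it is attained with $W>0$.*

**Theorem 3.2** (Zeros of one-sided sNMF). *Let $n\ge3$ and $\sigma_H\in(0,1)$. In a locally unique one-sided sNMF of rank $n$, any three components contain at least four zeros, and there are at least $2n-2$ zeros in total. For all sufficiently large $m,T$ there is a unique one-sided sNMF of rank $n$ with exactly $3n$ zeros.*

For comparison, an elementary argument shows that plain NMF needs at least $\lfloor n^2/4\rfloor$ zeros. The matrices $D$ supported on the upper right $\lfloor n/2\rfloor\times\lceil n/2\rceil$ block form a space of that dimension and satisfy $D^2=0$. With fewer zeros, some such $D\neq0$ makes $DH$ and $WD$ vanish wherever $H$ and $W$ do, respectively. Then $V=I+tD$ gives a new NMF for small $t\neq0$.

### 3.2 Indeterminacies

Any three components form a factorization of rank 3. It is locally unique if the whole factorization is, because we may transform these components and leave the others fixed. So the conditions on triples only have to be proved for $n=3$. Positive entries stay positive for $V$ near $I$, so only the zeros need attention.

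*Proof of theorem 3.1, (ii)⇒(i) and the lower bound.* Let $n=3$, with at most one zero. Let $z$ be the column of $H$ or the row of $W$ containing it, and $z=0$ if there is none. Lemma 2.5 gives non-diagonal solutions of (3) arbitrarily near $I$. This proves (i).

For general $n$, order the components so that $k_1\le\dots\le k_n$. Then (i) says that one of two cases holds:

- **Case I:** $k_i\ge1$ for all $i\ge2$.
- **Case II:** $k_1=k_2=0$ and $k_i\ge2$ for all $i\ge3$.

The total is at least $n-1$ in case I, and at least $2n-4\ge n-1$ in case II. □

*Proof of theorem 3.2, lower bounds.* Let $n=3$ and $A=L(H)$. Assume local uniqueness with at most three zeros. For $\{i,j,l\}=\{1,2,3\}$ and small $t>0$, define the *move* $(i,j)$ by
$$V=I+e_i(te_j-se_l)^\top,\qquad s=\frac{A_{ij}t}{A_{il}+A_{jl}t}.$$
The rows of $V$ lie in $C(A)$. The move replaces the row $h_i$ of $H$ by $h_i+th_j-sh_l$, and the columns $w_j,w_l$ of $W$ by $w_j-tw_i$ and $w_l+sw_i$. Each of the six moves must be blocked by some zero that becomes negative.

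A zero in row $i$ of $H$, lying in the column $z$, can block $(i,j)$ only if $z_j/A_{ij}<z_l/A_{il}$. So it blocks at most one move. A zero $W_{rj}$ blocks only the moves $(i,j)$ with $W_{ri}>0$, hence at most two. It follows that there are exactly three zeros, one in each column of $W$. Moreover, the row $y_j^\top$ containing the zero of column $j$ is otherwise positive.

Choose a Lorentzian $B$ whose first two columns are positive multiples of $y_1$ and $y_2$, by setting $B_{12}=1$ and solving for $B_{13}$ and $B_{23}$. By (1), every $(A,B)$-admissible $V$ satisfies $(y_j^\top V^{-1})_j\ge0$ for $j=1,2$. Lemma 2.5 with $z=y_3$ handles the third zero and contradicts local uniqueness.

For general $n$, order the zero counts as before. Then $k_1+k_2+k_3\ge4$ forces $k_3\ge2$, so the total is at least $4+2(n-3)=2n-2$. □

### 3.3 Uniqueness

We first reduce the constructions to a local problem. Adding positive rows and columns to pass from local to global uniqueness is a device known from plain NMF [8, corollary 4.7]. Lemma 2.3 lets us do so while keeping the sparseness.

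**Lemma 3.3.** *Let $A$ be Lorentzian and let $Z_W,Z_H\ge0$ have $n$ rows. Let $\mathcal V$ be the set of $(A,A)$-admissible $V$ with $VZ_H\ge0$ and $Z_W^\top V^{-1}\ge0$. Assume that all elements of $\mathcal V$ near $I$ are diagonal. Then for any $\sigma_W,\sigma_H\in(0,1)$ and all large $m,T$, there is a unique two-sided sNMF in which $H$ and $W^\top$ are positive multiples of $Z_H$ and $Z_W$ followed by positive columns.*

*The same holds for one-sided sNMF if admissibility is replaced by the condition that $V$ is invertible with rows in $C(A)$.*

*Proof.* Let $G:=I+\delta J$. We claim that for small $\delta>0$, every $V\in\mathcal V$ with $VG\ge0$ and $GV^{-1}\ge0$ is monomial.

Otherwise take counterexamples with $\delta\to0$. The set $\mathcal V$ is invariant under left multiplication by monomial matrices, so we may assume $VGe=e$. Then $GV^{-1}e=G^2e$, and both non-negative matrices $VG$ and $GV^{-1}$ are bounded. Along a subsequence they converge to non-negative matrices inverse to each other. Hence $V$ converges to a monomial matrix $\Pi$. The matrices $\Pi^{-1}V\in\mathcal V$ are non-diagonal and tend to $I$, a contradiction.

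Fix such a $\delta$. Construct $H$ by lemma 2.3 from $A$ and $(Z_H,G)$, and $W^\top$ from $A$ and $(Z_W,G)$. In the one-sided case any positive columns may be appended to $(Z_W,G)$ instead. The claim applies to every $V$ that gives a solution. □

Next we construct a quadratic form that is positive on all infinitesimal rotations satisfying only $O(n)$ linear equations. For $\eta>0$, define symmetric matrices $N,P$ with zero diagonal by
$$N_{1j}=1,\quad P_{1j}=0,\quad N_{ij}=\eta|i-j|^3,\quad P_{ij}=|i-j|\qquad(i,j\ge2).$$
The choice of $N$ is suggested by the existence of non-negative symmetric matrices with zero diagonal and only two non-positive eigenvalues [1]. We obtain the required positivity from the classical conditional positivity of the cubic kernel [10]. For $\varepsilon>0$ put
$$\Gamma:=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n),\qquad S:=\Gamma N\Gamma,\qquad R:=\Gamma P\Gamma .$$

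**Lemma 3.4.** *Fix $\eta>0$ and let $\varepsilon$ be sufficiently small. If $\Omega\ne0$ is skew, $(\Omega S)_{ii}=0$ for all $i$, and $(\Omega R)_{ii}=0$ for $i\ge3$, then $\operatorname{tr}(\Omega S\Omega^\top)>0$.*

*Proof.* Assume that there are counterexamples with $\varepsilon\to0$. Put $U:=\Omega\Gamma$, normalized to $\|U\|=1$. Skewness gives $U_{ii}=0$ and $U_{ij}=-\varepsilon^{j-i}U_{ji}$ for $j>i$. So a subsequence converges to a strictly lower triangular $U\ne0$ with
$$(UN)_{ii}=0,\qquad(UP)_{ii}=0,\qquad\operatorname{tr}(UNU^\top)\le0 .$$
The first two equations hold for all $i$: for $i\le2$, the second is automatic from triangularity and $P_{12}=0$. It suffices to show that $u^\top Nu>0$ for each non-zero row $u$ of $U$.

Let $u$ be row $i$, so $i\ge2$. Choose $\gamma$ such that $v:=u+\gamma e_i$ satisfies $\sum_{j\ge2}v_j=0$. Since $(Nu)_i=N_{ii}=0$, we have $v^\top Nv=u^\top Nu$. Since $u$ is supported on indices below $i$, the equation $(Pu)_i=0$ reads $\sum_{j\ge2}(i-j)v_j=0$.

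These two moment conditions show that $f(x):=\sum_{j\ge2}v_j|x-j|$ has compact support. Let $g(x):=\sum_{j\ge2}v_j|x-j|^3$. Then $g''=6f$, and $f''=2\sum_{j\ge2}v_j\delta_j$ in the sense of distributions. The terms of $v^\top Nv$ involving $v_1$ cancel, so
$$u^\top Nu=\eta\sum_{j\ge2}v_jg(j)=\frac\eta2\int gf''=\frac\eta2\int g''f=3\eta\int f^2 .$$
If this is zero, then $v_j=0$ for all $j\ge2$. Hence $u=u_1e_1$, and $u_1=(Nu)_i=0$, a contradiction. □

*Proof of theorem 3.1, (i)⇒(iii).* We choose a Lorentzian matrix $A$ and a matrix $Z$ of columns with one zero each, and then verify the hypothesis of lemma 3.3.

*The cone.* We take
$$A=\Gamma\begin{pmatrix}0&e^\top\\e&M\end{pmatrix}\Gamma,$$
where $M$, indexed by $2,\dots,n$, is symmetric with zero diagonal and positive other entries, and is negative definite on $e^\perp$. Such an $A$ is Lorentzian. Indeed, for the middle factor the plane spanned by $e_1,e_2$ has signature $(1,1)$. Its orthogonal complement projects bijectively onto $e^\perp\subset\mathbb R^{n-1}$, and the form there is that of $M$.

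Squared distances between affinely independent points $p_j$ give a suitable $M$, because then $x^\top Mx=-2\|\sum x_jp_j\|^2$ for $x\perp e$.

In case I, let $M_{ij}=|i-j|+\eta|i-j|^3$. The first summand is the squared distance matrix of the points $e_1+\dots+e_j$, so $M$ is suitable for small $\eta$. Here
$$A=S+R,\qquad Ae_1=Se_1 .$$
Let $Z$ have the columns $Se_i$ for $i\ge2$.

In case II, take $\eta=1$ and let $M$ be the squared distance matrix of $p_2=0$ and $p_j=\sqrt{N_{2j}}\,e_j$, $j\ge3$. Here
$$Ae_1=Se_1,\qquad Ae_2=Se_2 .$$
Let $Z$ have the columns $(S\pm\frac12R)e_i$ for $i\ge3$.

In both cases fix $\varepsilon$ as in lemma 3.4. Each column with index $i$ is zero in position $i$ and positive elsewhere. Append columns $e-e_i$ until exactly $k_i$ columns vanish in position $i$. Assign $a_i$ of them to $Z_W$ and $b_i$ to $Z_H$.

*Local uniqueness.* By lemma 2.4, every $V\in\mathcal V$ becomes an orthogonal matrix $Q$ after normalizing its rows. Since $Q^{-1}=Q^\top$, the two sign conditions combine to $QZ\ge0$.

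Assume that there is a sequence of such $Q=I+E$ with $0\ne E\to0$. Along a subsequence, $E/\|E\|$ converges to some $\Omega\ne0$. It is skew because $E+E^\top=-E^\top E$.

We have $s_i:=(QS)_{ii}=(ES)_{ii}\ge0$ for every $i$. For $i=1$, and for $i=2$ in case II, this follows from (1) and $Se_i=Ae_i$. For all other $i$, the vector $Se_i$ is a column of $Z$ or the mean of two columns. As $S$ is symmetric,
$$\sum_is_i=\tfrac12\operatorname{tr}\big((E+E^\top)S\big)=-\tfrac12\operatorname{tr}(ESE^\top).$$
Hence every $s_i$ is $O(\|E\|^2)$, and in the limit
$$(\Omega S)_{ii}=0\quad\text{for all }i,\qquad\operatorname{tr}(\Omega S\Omega^\top)\le0 .$$

In case I, the equations $(QAQ^\top)_{ii}=0$ give $(\Omega A)_{ii}=0$, so $(\Omega R)_{ii}=0$. In case II, the two columns with index $i\ge3$ give $|(ER)_{ii}|\le2s_i$, so again $(\Omega R)_{ii}=0$. This contradicts lemma 3.4.

Lemma 3.3 now yields (iii). The implication (iii)⇒(ii) is trivial. The minimum $n-1$ is attained for $a=0$ and $b=(0,1,\dots,1)$. □

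These examples are necessarily special when the total number $k$ of zeros is small. None of their rows of $H$ or columns of $W$ is constant on its support. So the nearby pairs with the same zero pattern, the same sparseness and unit rows of $H$ form a manifold of dimension $n(m+T)-3n-k$. The unique pairs form a semialgebraic subset, which multiplication maps finite-to-one into the matrices of rank $n$. The latter have dimension $n(m+T)-n^2$, so the subset has measure zero if $k<n^2-3n$.

*Proof of theorem 3.2, construction.* Let $A:=J-I$ and $Y_{ij}:=(i-j)^2$, and take $Z_W:=Y$. Let $Z_H$ have the $2n$ columns $z_i^\pm$ given by
$$(z_i^\pm)_i=0,\qquad(z_i^\pm)_j=(j-i)^2-\tfrac12\pm\tfrac14(j-i)>0\quad(j\ne i).$$
Together these matrices have $3n$ zeros. We verify the one-sided hypothesis of lemma 3.3.

Assume that it fails. After scaling rows, there are matrices $V=I+D\in\mathcal V$, where $D$ has zero diagonal and $0\ne D\to0$. We may assume $D/\|D\|\to\bar D$. The numbers $(Vz_i^\pm)_i=(Dz_i^\pm)_i$ and $(YV^{-1})_{ii}$ are non-negative, and
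$$\begin{aligned}
\tfrac12\sum_{i,\pm}(Dz_i^\pm)_i+\operatorname{tr}(YV^{-1})
&=\operatorname{tr}\big(D(Y-\tfrac12A)\big)-\operatorname{tr}(YD)+\operatorname{tr}(YD^2)+O(\|D\|^3)\\
&=\tfrac14\operatorname{tr}(DAD^\top)+\operatorname{tr}(YD^2)+O(\|D\|^3).
\end{aligned}$$
The last step uses $0=\operatorname{tr}(VAV^\top)=2\operatorname{tr}(DA)+\operatorname{tr}(DAD^\top)$. In the limit we get
$$(\bar Dz_i^\pm)_i=0,\qquad\tfrac14\operatorname{tr}(\bar DA\bar D^\top)+\operatorname{tr}(Y\bar D^2)\ge0.\tag{4}$$

Also $(VAV^\top)_{ii}=0$ gives $(\bar DA)_{ii}=0$, that is, $\bar De=0$. With (4), row $i$ of $\bar D$ is therefore orthogonal to the sequences $1$, $j-i$ and $(j-i)^2$, and hence to every quadratic polynomial in $j$. So $\bar DY=0$ and $\bar DA\bar D^\top=-\bar D\bar D^\top$. The inequality in (4) becomes $-\frac14\ge0$, a contradiction. □

## 4. EXAMPLE

Theorem 3.1 can be illustrated by hand for $n=3$. Let
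$$W=\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix},\qquad H=\begin{pmatrix}0&0&6&6&4&4\\1&3&5&8&1&2\\3&1&8&5&2&1\end{pmatrix}.$$
The rows of $H$ have sum 20, squared norm 104 and pairwise scalar products 90. So $L(H)=14(J-I)$, and similarly $L(W^\top)=J-I$.

By lemma 2.4, every solution of (3) is orthogonal after scaling its rows. These rows have sum 1, so they have the form
$$\tfrac13\Big(1+2\cos\theta,\ 1+2\cos(\theta-\tfrac{2\pi}3),\ 1+2\cos(\theta+\tfrac{2\pi}3)\Big),$$
with three angles spaced by $2\pi/3$. One of them satisfies $|\theta|\le\pi/3$. The first two columns of $H$ impose $2(1-\cos\theta)\ge\sqrt3\,|\sin\theta|$, which in this range forces $\theta=0$. Hence the rows are the three unit vectors.

This factorization is thus unique with only two zeros. By theorem 3.2 and its transpose, it is not even locally unique if either sparseness constraint is dropped.

## 5. CONCLUSION

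We have characterized the zero counts of unique exact sNMFs of rank $n\ge3$, for sparseness levels in $(0,1)$ and sufficiently large data matrices. With both of Hoyer's constraints the minimum is exactly $n-1$. Uniqueness without zeros, known for two components, therefore extends to no higher rank, but the constraints do lower the necessary number of zeros from quadratic to linear. With one constraint we have located the minimum between $2n-2$ and $3n$; its exact value remains open. Noisy and overcomplete factorizations are not covered.
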